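\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Dividends under State-Dependent Exchange Rates and Price Impact:\\
When Is It Enough to Pay at Record Highs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An insurer with a spectrally negative L\'evy surplus converts its dividends into a foreign currency. The conversion is governed by an arbitrary non-decreasing function of the cumulative amount paid. We treat two models for the discounted exchange rate, both with a positive effective discount rate and without a penalty at ruin. In the first, the claim measure has no atoms and the rate is an exponential L\'evy process dependent on the surplus. In the second, the surplus is a perturbed Cram\'er--Lundberg process and the rate solves a stochastic differential equation whose drift, covariation with the surplus and reaction to claims are functions of the pre-dividend surplus.

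We ask whether every strategy can be replaced by one that pays only at record highs of the pre-dividend surplus and is at least as good for all conversion functions at once. We prove that this is so for all premium rates if and only if an explicit kernel has monotone ratios. In the L\'evy model, the condition says that the discount rate plus the exchange-rate-weighted claim tail is log-convex. Under this condition, a recursion decides which finite lists of dividend targets can be met. For continuous conversion functions of polynomial growth, the value function and an optimal strategy are then obtained from a first-order equation with an obstacle.

\vspace{6pt}
\noindent{\it 2020 Mathematics Subject Classification:} Primary 60G51, 93E20; Secondary 91G05.
\end{abstract}

\section{Introduction}

Since de Finetti \cite{finetti}, the value of an insurance company has often been measured by the dividends that it can distribute before ruin. A central question is when a simple rule attains this value. For a spectrally negative L\'evy surplus, Avram et al.\ \cite{APP} expressed the return of a constant barrier through the scale function. Loeffen \cite{Loeffen} proved that a barrier is optimal if the jump density is completely monotone. Kyprianou et al.\ \cite{KRS} weakened this to a log-convex density, and Loeffen and Renaud \cite{LR} to a log-convex tail. The last authors also showed that the derivative of the scale function is then log-convex.

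Shareholders who live abroad are exposed to the exchange rate as well. Eisenberg and Kr\"uhner \cite{EK} studied this situation for a Brownian surplus. Eisenberg and Palmowski \cite{EP} let the surplus and the logarithm of the exchange rate form a bivariate L\'evy process, so that both may be hit by the same crash. An exponential change of measure then removes the exchange rate, and a constant barrier is optimal under a complete monotonicity condition. Their paper closes by asking about exchange rates governed by stochastic differential equations.

The reduction in \cite{EP} rests on two features of the model. The dependence between the currency and the business is the same in good and in bad times, and the conversion of dividends leaves the rate unchanged. The first excludes, for instance, a basket of two currencies with different sensitivities to the business. The second excludes thin markets and conversion quotas; see Zheng \cite{Zheng} for evidence that dividend flows move exchange rates. Without these features the problem is two-dimensional, and there is no reason to expect a constant barrier.

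\medskip
In the present paper we drop both features and identify what survives of the barrier principle. A barrier strategy pays only when the pre-dividend surplus $R$ is at its running maximum $\overline R$, that is, when all past losses have been recovered. We call a strategy whose cumulative dividends have the form $\xi(\overline R_t)$ a \emph{record strategy}. Our main result characterises the models, within the two classes of Section \ref{sec:model}, in which \emph{every} strategy is dominated by a record strategy, simultaneously for all conversion functions.

At a given premium rate, domination holds if and only if the scale functions belonging to different ruin levels are concave functions of one another (Theorem \ref{thm:dom}). It holds at all premium rates if and only if a kernel built from the discount rate and the claim tail has monotone ratios (Theorem \ref{thm:kernel}). For constant coefficients, the first criterion is the log-convexity of the derivative of the scale function. This property, known as a sufficient condition in de Finetti's problem, is therefore equivalent to the domination. The second theorem extends the log-convexity theorem of \cite{LR} to state-dependent coefficients and supplies a converse.

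Under the same condition we determine which finite lists of dividend targets can be financed (Theorem \ref{thm:attain}). For continuous conversion functions of polynomial growth we also solve the control problem (Theorem \ref{thm:ode}). The proofs do not use the Hamilton--Jacobi--Bellman equation. Their core is Jensen's inequality, applied once for each slice of the cumulative dividend.

\medskip
Rules of the form $\xi(\overline R)$ go back to Az\'ema and Yor \cite{AY}. In risk theory they appear as loss-carry-forward taxes, see Albrecher and Hipp \cite{AH} and Kyprianou and Zhou \cite{KZ}. Avram and Goreac \cite{AG} optimise over draw-down boundaries of this form for spectrally negative Markov processes, within a prescribed class of policies. The closest work on optimality among all strategies is that of De Angelis et al.\ \cite{DEO}. For a diffusion, a constant discount rate and a linear reward, they adapt Peskir's maximality principle \cite{Peskir} and find an optimal moving barrier from an ordinary differential equation. A related diffusion problem with learning is solved in \cite{DV}. These models have no jumps. With jumps, record strategies need not be optimal, and our results say exactly when they suffice. The use of concavity in a natural scale is borrowed from optimal stopping, see Dayanik and Karatzas \cite{DK}. The passage of log-convexity from a kernel to its resolvent goes back, for convolutions, to de Bruijn and Erd\H{o}s \cite{dBE}.

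Our answer to the question of \cite{EP} concerns equations whose coefficients are driven by the risk factor that the currency shares with the insurer, together with an arbitrary orthogonal martingale noise. A drift depending on a second, autonomous factor is not covered; see Bandini et al.\ \cite{BDFG} for such a model with a Brownian surplus. We also take the penalty at ruin to be zero.

Section \ref{sec:model} describes the models and their scale functions. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:examples}. Their proofs are collected in Section \ref{sec:proofs}.

\section{The Model}\label{sec:model}

We work with a filtration $\{\cF_t\}$ satisfying the usual conditions. Under $\Prob_x$, the pre-dividend surplus $R$ is a spectrally negative L\'evy process relative to this filtration, started at $x\ge0$. Its paths are not monotone, and its Gaussian coefficient is $\sigma\ge0$. Changing the premium rate $c$ means adding a linear drift to $R$. We write
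\[
\overline R_t:=\sup_{u\le t}R_u,\qquad \tau_a:=\inf\{t\ge0:R_t\ge a\}.
\]
The discounted exchange rate $D=e^{-Y}$ starts at $D_0=1$ and follows one of two models.

\paragraph{Model L (L\'evy exchange rate).}
As in \cite{EP}, the pair $(R,Y)$ is a L\'evy process relative to $\{\cF_t\}$, and $\E[e^{-Y_1}]=e^{-q}$ with $q>0$. Let $\Pi(\td z,\td u)$, $z>0$, be the intensity of the jumps $(-z,u)$ of this pair. Put
\[
\nu(\td z):=\int_{u\in\R}e^{-u}\,\Pi(\td z,\td u),\qquad \overline\nu(z):=\nu(z,\infty).
\]
We assume that the claim measure, and hence $\nu$, has no atoms. Under the measure with density process $e^{qt}D_t$, the process $R$ is a spectrally negative L\'evy process with claim measure $\nu$. We denote its Laplace exponent by $\psi$.

\paragraph{Model S (stochastic differential equation).}
Let $B$ be a Brownian motion. Let $N$ be a Poisson random measure with intensity $\td t\,\Pi(\td z,\td u)$, where $\Pi$ is a finite measure on $(0,\infty)\times\R$, and let $\widetilde N$ be its compensated version. We set
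\begin{align}
R_t&=x+ct+\sigma B_t-\int_0^t\!\!\int z\,N(\td r,\td z,\td u),\nonumber\\
\frac{\td D_t}{D_{t-}}&=-q(R_t)\md t+\theta(R_t)\md B_t+\int\big(\eta(R_{t-},z,u)-1\big)\,\widetilde N(\td t,\td z,\td u)+\td M_t.\label{sde}
\end{align}
Here $q$ is continuous with $\inf q>0$, the function $\theta$ is continuous and bounded, and $\eta>0$ is Borel. We assume that
\[
\nu(s,\td z):=\int_{u\in\R}\eta(s,z,u)\,\Pi(\td z,\td u)
\]
has total mass bounded in $s$, and that $\nu(s,(z,\infty))$ is continuous on $\R\times[0,\infty)$.

The process $M$ is the currency's own noise. It is a local martingale with jumps greater than $-1$, with $[M,B]=0$ and with no jumps at claim times. It need not be Markov. We require the local martingale $D_t\exp\{\int_0^tq(R_u)\md u\}$ to be a martingale.

\medskip
In Model L we read $q(s)=q$ and $\nu(s,\cdot)=\nu$. In both models $D$ is a positive supermartingale, and $\E_x[D_\tau;\,t<\tau<\infty]\le e^{-t\inf q}$ for every stopping time $\tau$. Since $D$ is also dominated by a martingale, it is of class (D). The kernel that will decide our question is
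\begin{equation}\label{kernel}
k(s,y):=q(s)+\nu\big(s,(s-y,\infty)\big),\qquad 0\le y<s.
\end{equation}
It is the rate at which value is lost at the level $s$, through discounting or through a claim that takes $R$ below $y$. In Model S it extends continuously to $y=s$.

A \emph{strategy} is an adapted, non-decreasing, right-continuous process $L$ with $L_{0-}=0$. Payments count only while the company is solvent, that is, at times in
\[
\cT:=\{t\ge0:\ R_u\ge L_u\text{ for all }u\le t\}.
\]
A \emph{conversion function} is a non-decreasing, right-continuous $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$. The return of $L$ and the value function are
\[
J_G(x,L):=\E_x\Big[\int_{\cT}D_t\md G(L_t)\Big],\qquad V_G(x):=\sup_LJ_G(x,L).
\]
The choice $G(\ell)=\ell$ is that of \cite{EP}. The choice $G'(\ell)=e^{-\kappa\ell}$ adds a permanent impact $\kappa\md L_t$ to $\td Y_t$, as in \cite{GZ}. The function $G(\ell)=\ell\wedge Q$ describes a quota, and step functions describe conversion in lots.

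Let $T_\ell:=\inf\{t\ge0:L_t\ge\ell\}$. The \emph{profile} of $L$ is
\[
p_L(\ell):=\E_x[D_{T_\ell};\,T_\ell\in\cT],\qquad \ell>0,
\]
the present value of the $\ell$-th unit of dividend. By optional stopping, $p_L$ is non-increasing and at most $1$. Since $T_\ell\le t$ is equivalent to $\ell\le L_t$, we have
\begin{equation}\label{layer}
J_G(x,L)=\int_{(0,\infty)}p_L(\ell)\md G(\ell).
\end{equation}

\begin{definition}
A \emph{record strategy} is a strategy $L_t=\xi(\overline R_t)$, where $\xi$ is non-decreasing and right-continuous on $[x,\infty)$, and $0\le\xi(s)\le s$. We identify it with $\xi$ and put $\xi(x-):=0$.
\end{definition}

The barrier strategy at the level $b$ is the record strategy $\xi(s)=(s-b)^+$.

\subsection{Preliminaries}

Once the amount $\ell$ has been paid, ruin occurs when $R$ falls below $\ell$. We therefore need one scale function for each $\ell$. For stopping times $\tau\le\tau'$ put
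\[
S_\ell(\tau,\tau'):=\{\tau'<\infty\text{ and }R_t\ge\ell\text{ for all }t\in[\tau,\tau']\}.
\]

\begin{lemma}\label{lem:scale}
In both models there are continuous functions $W_\ell:[\ell,\infty)\to[0,\infty)$, $\ell\ge0$, positive and continuously differentiable on $(\ell,\infty)$, with the following properties.
\begin{itemize}
\item[(i)] Let $a>\ell$, let $\tau$ be a stopping time and let $\zeta:=\inf\{t\ge\tau:R_t\ge a\}$. On $\{\tau<\infty,\ \ell\le R_\tau\le a\}$,
\begin{equation}\label{exit}
\E_x\big[D_\zeta\one_{S_\ell(\tau,\zeta)}\,\big|\,\cF_\tau\big]=D_\tau\,\frac{W_\ell(R_\tau)}{W_\ell(a)}.
\end{equation}
\item[(ii)] For some $\alpha>0$, the function $\lambda(s,\ell):=W_\ell'(s)/W_\ell(s)$ extends to a continuous map from $\{0\le\ell\le s\}$ into $[\alpha,\infty]$. It is non-decreasing in $\ell$.
\end{itemize}
In particular, each $W_\ell$ is strictly increasing and unbounded.
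\end{lemma}

\begin{proof}
In Model L take $W_\ell(s)=\Delta(s-\ell)$, where $\Delta$ is the scale function with
\[
\int_0^\infty e^{-\beta z}\Delta(z)\md z=\frac1{\psi(\beta)-q}\qquad\text{for large }\beta.
\]
This is the function $\Delta$ of \cite{EP}. After the change of measure, \eqref{exit} is the two-sided exit identity combined with the strong Markov property. As $\nu$ has no atoms, $\Delta\in C^1(0,\infty)$. Moreover, $\Delta'/\Delta$ is non-increasing and bounded below by the positive root of $\psi=q$. For these facts see \cite[Ch.~8]{Kbook}.

In Model S put $W_\ell=0$ on $(-\infty,\ell)$, and let $W_\ell$ solve
\begin{equation}\label{volterra}
\frac{\sigma^2}2W_\ell''(s)+\big(c+\sigma\theta(s)\big)W_\ell'(s)=\int_{[\ell,s]}k(s,y)\,W_\ell(\td y),\qquad s\ge\ell.
\end{equation}
If $\sigma=0$, then $c>0$, the second derivative is absent and we take $W_\ell(\ell)=1$. If $\sigma>0$, we take $W_\ell(\ell)=0$ and $W_\ell'(\ell)=1$. Equivalently,
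\begin{align}
c\,W_\ell'(s)&=k(s,\ell)+\int_\ell^sk(s,y)W_\ell'(y)\md y&&\text{if }\sigma=0,\label{v0}\\
W_\ell'(s)&=e(s,\ell)+\frac2{\sigma^2}\int_\ell^se(s,u)\int_\ell^uk(u,y)W_\ell'(y)\md y\md u&&\text{if }\sigma>0,\label{v1}
\end{align}
where $e(s,u):=\exp\{-2\sigma^{-2}\int_u^s(c+\sigma\theta(y))\md y\}$. These Volterra equations have continuous non-negative kernels. Their Neumann series give solutions $W_\ell'(s)>0$ that are jointly continuous on $\{0\le\ell\le s\}$. This yields the continuity of $\lambda$.

By Fubini's theorem, the right-hand side of \eqref{volterra} equals
\[
q(s)W_\ell(s)+\int\big(W_\ell(s)-W_\ell(s-z)\big)\,\nu(s,\td z).
\]
It\^o's formula now shows that $D_tW_\ell(R_t)$ is a local martingale from $\tau$ until $R$ reaches $a$ or passes below $\ell$. On this a.s.\ finite time interval it is dominated by $W_\ell(a)D_t$, so it is of class (D). It vanishes at a downward exit, because $R$ can creep only if $\sigma>0$, and then $W_\ell(\ell)=0$. Optional stopping gives \eqref{exit}.

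Choose $\alpha>0$ with $\sigma^2\alpha^2/2+\alpha\sup(c+\sigma\theta)\le\inf q$. Then $D_te^{\alpha R_t}$ is a supermartingale, so $W_\ell(s)/W_\ell(a)\le e^{-\alpha(a-s)}$ by \eqref{exit}. The same identity shows that this ratio is non-increasing in $\ell$. Differentiating at $a=s$ completes the proof of (ii).
\end{proof}

\section{Main Results}\label{sec:main}

All statements in this section refer to both models. We begin with a fixed premium rate.

\begin{theorem}\label{thm:dom}
The following are equivalent.
\begin{itemize}
\item[(a)] For every $x\ge0$ and every strategy $L$ there is a record strategy $\xi$ such that
\[
J_G(x,\xi)\ge J_G(x,L)\qquad\text{for all conversion functions }G.
\]
\item[(b)] For every $x\ge0$ and every bounded conversion function $G$, the supremum of $J_G(x,\xi)$ over record strategies equals $V_G(x)$.
\item[(c)] For all $0\le\ell<m$, the ratio $W_m'/W_\ell'$ is non-increasing on $(m,\infty)$.
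\end{itemize}
\end{theorem}

Condition (c) says that $W_m=\varphi\circ W_\ell$ on $[m,\infty)$ with $\varphi$ increasing and concave. In Model L it says that $\Delta'$ is log-convex. The next theorem translates it into the data of the model.

\begin{theorem}\label{thm:kernel}
Consider the condition
\begin{equation}\label{K}
s\mapsto\frac{k(s,m)}{k(s,\ell)}\ \text{ is non-increasing on }(m,\infty)\quad\text{for all }0\le\ell<m.\tag{K}
\end{equation}
If \eqref{K} holds, then (a)--(c) hold for every premium rate. Conversely, if (a)--(c) hold along a sequence of premium rates tending to infinity, the other coefficients being fixed, then \eqref{K} holds.
\end{theorem}

Note that neither $\sigma$ nor $\theta$ enters \eqref{K}. Substituting \eqref{kernel} gives the following special cases.

\begin{corollary}\label{cor}
In Model L, statement (a) holds for all premium rates if and only if $q+\overline\nu$ is log-convex. In Model S without claims, (a) holds for all coefficients $q$ and $\theta$ allowed in \eqref{sde}.
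\end{corollary}

The domination comes from an exact replication result.

\begin{theorem}\label{thm:attain}
Assume (c). Let $0=\ell_0<\ell_1<\dots<\ell_n$ and $1=p_0\ge p_1\ge\dots\ge p_n>0$. There is a strategy with $p_L(\ell_j)=p_j$ for $j=1,\dots,n$ if and only if the recursion
\begin{equation}\label{recursion}
s_0=x,\qquad W_{\ell_j}(s_{j+1})=\frac{p_j}{p_{j+1}}\,W_{\ell_j}(s_j)
\end{equation}
yields $s_{j+1}\ge\ell_{j+1}$ at every step. In that case, the record strategy $\xi(s)=\max\{\ell_j:s_j\le s\}$ is such a strategy.
\end{theorem}

\begin{remark}
If $D_t=e^{-qt}$, then $p_L(\ell)$ is the probability that the dividends paid before ruin and before an independent exponential time of rate $q$ amount to at least $\ell$. Statement (a) is then first-order stochastic dominance of this total. Hence it applies to every preference that respects this order, such as expected utilities and quantiles.
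\end{remark}

Finally, we solve the control problem. For $s>0$ let
\[
H(s,v):=\inf_{0\le\ell<s}\lambda(s,\ell)\big(v-G(\ell)\big).
\]

\begin{theorem}\label{thm:ode}
Assume (c), and let $G$ be continuous and of polynomial growth. Then $V=V_G$ is the only locally Lipschitz function on $(0,\infty)$ of polynomial growth that satisfies
\begin{equation}\label{ode}
\max\big\{V'(s)-H(s,V(s)),\ G(s)-V(s)\big\}=0\qquad\text{for a.e. }s>0.
\end{equation}
It is continuously differentiable on $\{s>0:V(s)>G(s)\}$.

Put $\xi^*(s):=s$ if $s=0$ or $V(s)=G(s)$. Otherwise let $\xi^*(s)$ be the largest minimiser of $\lambda(s,\ell)(V(s)-G(\ell))$ over $\ell\in[0,s]$. Then $\xi^*$ is non-decreasing and right-continuous. For every $x\ge0$, the strategy $L_t=\xi^*(\overline R_t)$ is optimal among all strategies.
\end{theorem}

Thus at each new record the company minimises the product of a hazard rate and the value still at stake. The constraint that dividends cannot be taken back is then satisfied automatically. All four theorems are proved in Section \ref{sec:proofs}.

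\section{Examples}\label{sec:examples}

\begin{example}[Exponential claims]
In Model S, let the claims be Exp$(\gamma)$-distributed, as in the examples of \cite{EP}. Suppose that the jump of the exchange rate at a claim does not depend on the size of the claim. Then $\nu(s,(z,\infty))=\overline\eta(s)e^{-\gamma z}$, where $\overline\eta(s)$ is the claim intensity times the mean crash factor. We get
\[
\frac{k(s,m)}{k(s,\ell)}=\frac{r(s)+e^{\gamma m}}{r(s)+e^{\gamma\ell}},\qquad r(s):=\frac{e^{\gamma s}q(s)}{\overline\eta(s)}.
\]
So record strategies dominate at all premium rates if and only if $r$ is non-decreasing on $(0,\infty)$.

Dependence on the claim size can destroy the domination even in Model L. Suppose that $Y$ jumps by $z^2$ at a claim of size $z$. Then $\nu$ has a density proportional to $e^{-\gamma z-z^2}$, and $\overline\nu$ is strictly log-concave. Hence $q+\overline\nu$ is not log-convex for small $q$.
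\end{example}

\begin{example}[Shareholders in several currencies]
Take Model L with a finite measure $\nu$ that has a log-convex density $\pi$. Let the $i$-th of $n$ groups of shareholders use the exchange rate $e^{-Y_t+\beta_iR_t}$, and assume $q_i:=q-\psi(\beta_i)>0$. Each group on its own faces a problem of the type considered in \cite{EP}. The company must choose one strategy for all, and maximises the sum of the returns with weights $w_i>0$. Up to a constant, this is the return for the basket
\[
D_t=e^{-Y_t}\,\frac{h(R_t)}{h(x)},\qquad h(s):=\sum_{i=1}^nw_ie^{\beta_is}.
\]
If two of the $\beta_i$ differ, the coefficients of $D$ depend on the state. By It\^o's formula, $D$ belongs to Model S, with
\[
h(s)k(s,y)=\sum_{i=1}^nw_iq_ie^{\beta_is}+\int_{-\infty}^yh(v)\pi(s-v)\md v.
\]
The martingale requirement holds because $D$ is dominated by a sum of $n$ martingales and its discount rate is bounded.

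We check \eqref{K}. Fix $u\in(\ell,m)$. The function $e^{-\beta_iz}\pi(z)$ is log-convex and integrable, hence non-increasing. So $e^{\beta_is}/\pi(s-u)$ is non-decreasing in $s$. By log-convexity, the same holds for $\pi(s-v)/\pi(s-u)$ if $v<\ell$. Consequently
\[
\frac{k(s,m)}{k(s,\ell)}=1+\int_\ell^m\frac{h(u)\pi(s-u)}{h(s)k(s,\ell)}\md u
\]
is non-increasing. By \eqref{exit}, $W_\ell(s)$ is proportional to $\Delta(s-\ell)/h(s)$. Theorem \ref{thm:ode} therefore solves the problem for all weights, with
\[
\lambda(s,\ell)=\frac{\Delta'(s-\ell)}{\Delta(s-\ell)}-\frac{h'(s)}{h(s)}.
\]
\end{example}

\begin{example}[A conversion quota]
Take Model S with constant coefficients, $\sigma>0$ and $\tilde c:=c+\sigma\theta>0$. Assume \eqref{K}, and let $G(\ell)=\ell\wedge Q$. By \eqref{volterra},
\[
\mu(b):=b\,\lambda(b,0)=1-\tilde c\,b/\sigma^2+o(b)\qquad\text{as }b\downarrow0.
\]
Clearly $V=Q$ on $[Q,\infty)$. If $V(s)=s$ for some $s\in(0,Q)$, then \eqref{dini} below bounds the upper right derivative of $V$ at $s$ by $\inf_{0<b\le s}\mu(b)<1$. This contradicts $V\ge G$. Hence $V'=H(\cdot,V)$ on $(0,Q)$, with terminal value $V(Q)=Q$.

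It follows that $\limsup_{s\uparrow Q}V'(s)<1$. On the other hand, $V'(s)\ge\mu(s-\xi^*(s))$. Therefore $\xi^*(Q-)<Q=\xi^*(Q)$. The optimal strategy exhausts the quota with a lump sum, although there are no transaction costs and $R$ moves upwards continuously.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Two consequences of the exit identity}

\begin{lemma}\label{lem:super}
Let $\tau\le\tau'$ be stopping times. On $\{\tau<\infty,\ R_\tau\ge\ell\}$,
\[
\E_x\big[D_{\tau'}W_\ell(R_{\tau'})\one_{S_\ell(\tau,\tau')}\,\big|\,\cF_\tau\big]\le D_\tau W_\ell(R_\tau).
\]
Equality holds if $\tau=0$ and $\tau'\le\tau_a$ for some $a>x$.
\end{lemma}

\begin{proof}
Let $a>\ell$, work on $\{R_\tau\le a\}$, and let $\zeta$ be as in Lemma \ref{lem:scale}. On $S_\ell(\tau,\tau')\cap\{\tau'\le\zeta\}$ we have $\ell\le R_{\tau'}\le a$. There, \eqref{exit} at the time $\tau'$ reads
\[
D_{\tau'}W_\ell(R_{\tau'})=W_\ell(a)\,\E_x\big[D_\zeta\one_{S_\ell(\tau,\zeta)}\,\big|\,\cF_{\tau'}\big].
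\]
Hence
\[
\E_x\big[D_{\tau'}W_\ell(R_{\tau'})\one_{S_\ell(\tau,\tau')}\one_{\{\tau'\le\zeta\}}\,\big|\,\cF_\tau\big]
=W_\ell(a)\,\E_x\big[D_\zeta\one_{S_\ell(\tau,\zeta)}\one_{\{\tau'\le\zeta\}}\,\big|\,\cF_\tau\big].
\]
By \eqref{exit}, the right-hand side is at most $D_\tau W_\ell(R_\tau)$, with equality if $\tau'\le\zeta$. Now let $a\to\infty$.
\end{proof}

The next formula is familiar from the theory of taxed and draw-down processes, see \cite{KZ,LLZ,AG}. We need it for discontinuous $\xi$ that may touch the diagonal.

\begin{lemma}\label{lem:record}
For a record strategy $\xi$ and $a\ge x$,
\begin{equation}\label{P}
P_\xi(a):=\E_x[D_{\tau_a};\,\tau_a\in\cT]=\exp\Big\{-\int_x^a\lambda(u,\xi(u))\md u\Big\}\le e^{-\alpha(a-x)}.
\end{equation}
Moreover, with $P_\xi(\infty):=0$,
\[
p_\xi(\ell)=P_\xi\big(\inf\{s\ge x:\xi(s)\ge\ell\}\big),\qquad J_G(x,\xi)=\int_{[x,\infty)}P_\xi(s)\md G(\xi(s)).
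\]
\end{lemma}

\begin{proof}
For a step function $\xi$, apply \eqref{exit} between the passage times of its successive jump points. In general, take nested partitions of $[x,a]$ whose union is dense and contains the jump points of $\xi$. The associated lower step functions $\xi_n$ increase to $\xi$ at every point. Hence the events $\{\tau_a\in\cT\}$ for $\xi_n$ decrease to the corresponding event for $\xi$. Also $\lambda(u,\xi_n(u))\uparrow\lambda(u,\xi(u))$, and \eqref{P} follows.

The time $T_\ell$ is the passage time of the first level at which $\xi$ reaches $\ell$. This gives the formula for $p_\xi$, and \eqref{layer} gives the one for $J_G$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:attain}}

Suppose that \eqref{recursion} yields $s_j\ge\ell_j$ for all $j$. The $s_j$ are non-decreasing, so the stated $\xi$ is a record strategy. It first reaches $\ell_j$ at the level $s_j$. By Lemma \ref{lem:record},
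\[
p_\xi(\ell_j)=\prod_{i<j}\frac{W_{\ell_i}(s_i)}{W_{\ell_i}(s_{i+1})}=p_j.
\]

Conversely, let $L$ satisfy $p_L(\ell_j)=p_j$. Put $\varrho_0=0$ and $E_0=\Omega$. For $j\ge1$ put $\varrho_j=T_{\ell_j}$ and $E_j=\{\varrho_j\in\cT\}\in\cF_{\varrho_j}$. Then
\[
\mu_j(\td s):=p_j^{-1}\,\E_x\big[D_{\varrho_j};\,E_j,\ R_{\varrho_j}\in\td s\big]
\]
is a probability measure on $[\ell_j,\infty)$. We show by induction that
\begin{equation}\label{induction}
s_j\ge\ell_j\qquad\text{and}\qquad\int W_{\ell_j}\md\mu_j\le W_{\ell_j}(s_j).
\end{equation}
This is clear for $j=0$. Assume it for $j$. Then \eqref{recursion} defines $s_{j+1}\ge s_j$. Since $E_{j+1}\subset E_j\cap S_{\ell_j}(\varrho_j,\varrho_{j+1})$, Lemma \ref{lem:super} gives
\[
\int W_{\ell_j}\md\mu_{j+1}\le\frac{p_j}{p_{j+1}}\int W_{\ell_j}\md\mu_j\le W_{\ell_j}(s_{j+1}).
\]
As $\mu_{j+1}$ is carried by $[\ell_{j+1},\infty)$, this forces $s_{j+1}\ge\ell_{j+1}$. By (c), $W_{\ell_{j+1}}=\varphi\circ W_{\ell_j}$ on that half-line, with $\varphi$ increasing and concave. Jensen's inequality yields
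\[
\int W_{\ell_{j+1}}\md\mu_{j+1}\le\varphi\Big(\int W_{\ell_j}\md\mu_{j+1}\Big)\le\varphi\big(W_{\ell_j}(s_{j+1})\big)=W_{\ell_{j+1}}(s_{j+1}).
\]
This proves \eqref{induction} for $j+1$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:dom}}

The implication (a)$\Rightarrow$(b) is immediate.

\subsubsection*{(c) implies (a).}

By \eqref{layer} it is enough to find $\xi$ with $p_\xi\ge p_L$. We may assume that the interval $\{p_L>0\}$ is not empty. Let $\mathcal Q$ be a countable dense subset of it that contains all discontinuities of $p_L$ in this interval. Let $\mathcal Q_n\uparrow\mathcal Q$ be finite sets. By Theorem \ref{thm:attain} there are record strategies $\xi_n$ with $p_{\xi_n}=p_L$ on $\mathcal Q_n$. By Helly's theorem we may assume that $\xi_n$ converges to a record strategy $\xi$ at all continuity points of $\xi$ in $(x,\infty)$.

Fix $\ell\in\mathcal Q$, and let $a_n$ be the first level at which $\xi_n$ reaches $\ell$. For large $n$ we have $P_{\xi_n}(a_n)=p_L(\ell)>0$. By \eqref{P} these $a_n$ are bounded, so $a_n\to a$ along a subsequence. Right-continuity gives $\xi(a)\ge\ell$. By Fatou's lemma, along this subsequence,
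\[
\int_x^a\lambda(u,\xi(u))\md u\le\liminf_n\int_x^{a_n}\lambda(u,\xi_n(u))\md u=-\log p_L(\ell).
\]
Thus $p_\xi(\ell)\ge P_\xi(a)\ge p_L(\ell)$. Any other $\ell$ with $p_L(\ell)>0$ is a continuity point of $p_L$. Approximating it from the right by points of $\mathcal Q$, and using that $p_\xi$ is non-increasing, we obtain the same inequality.

\subsubsection*{(b) implies (c).}

Suppose that (c) fails for some $\ell<m$. Then part of the graph of $W_m$ as a function of $W_\ell$ lies strictly below a chord. So there are $m<s_1<s_2$ and constants $\beta,g_*$ such that
\[
W_m(s)<\beta W_\ell(s)-g_*\quad\text{on }(s_1,s_2),
\]
with equality at $s_1$ and $s_2$. By Lemma \ref{lem:scale}(ii) the ratio $W_m/W_\ell$ is non-decreasing, which forces $g_*>0$. Fix $x\in(s_1,s_2)$ and $\varepsilon>0$, and put
\[
g:=g_*+\varepsilon,\qquad r(s):=\frac{g+W_m(s)}{W_\ell(s)}.
\]
Let $a$ maximise $r$ on $[x,s_2]$. On $[s_1,s_2]$ we have $r\le\beta+\varepsilon/W_\ell$, with equality at the end points. For small $\varepsilon$ we also have $r(x)<\beta$. Hence
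\begin{equation}\label{order}
r(s_1)>r(a)>r(x).
\end{equation}
Consider
\[
G:=g_0\one_{[\ell,\infty)}+g\one_{[m,\infty)}+W_m(s_2)\one_{[s_2,\infty)},
\]
where $g_0:=0$ if $\ell=0$, and $g_0:=r(a)W_0(x)\max_{[x,s_2]}(W_\ell'/W_0')$ otherwise.

\smallskip
\emph{Record strategies earn at most $g_0+r(a)W_\ell(x)$.} Let $y\le y'\le y''$ be the first levels, possibly infinite, at which $\xi$ reaches $\ell$, $m$ and $s_2$. Then $y\ge x$ and $y''\ge s_2$. Lemma \ref{lem:record} and the monotonicity of $\lambda$ give
\begin{align*}
J_G(x,\xi)&\le\frac{W_0(x)}{W_0(y)}\Big\{g_0+\frac{W_\ell(y)}{W_\ell(y')}\big(g+W_m(y'\wedge s_2)\big)\Big\}\\
&\le\frac{W_0(x)}{W_0(y)}\big\{g_0+r(a)W_\ell(y\wedge s_2)\big\}\le g_0+r(a)W_\ell(x),
\end{align*}
where a fraction with an infinite denominator is zero. If $\ell=0$, the last step holds because $y=x$. If $\ell>0$, it holds because
\[
r(a)\big(W_\ell(y\wedge s_2)-W_\ell(x)\big)\le g_0\big(W_0(y)/W_0(x)-1\big).
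\]

\emph{Another strategy earns more.} Pay $\ell$ at time $0$. Raise the total to $m$ at $\tau':=\inf\{t:R_t\in\{s_1,a\}\}$, and to $s_2$ at $\tau_{s_2}$. By \eqref{exit}, the return is
\[
g_0+\E_x\big[D_{\tau'}W_\ell(R_{\tau'})\,r(R_{\tau'});\,S_\ell(0,\tau')\big].
\]
By \eqref{order} and the equality case of Lemma \ref{lem:super}, this exceeds $g_0+r(a)W_\ell(x)$, provided that $S_\ell(0,\tau')\cap\{R_{\tau'}=s_1\}$ has positive probability.

Suppose that this event is null. Since $R$ has no upward jumps, almost every path in $S_\ell(0,\tau_a)$ then stays above $s_1>m$ until $\tau_a$. By \eqref{exit}, $W_m(x)/W_\ell(x)=W_m(a)/W_\ell(a)$. This gives $r(a)\le r(x)$, contrary to \eqref{order}. Hence (b) fails.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:kernel}}

By Theorem \ref{thm:dom}, it suffices to relate \eqref{K} to (c).

\subsubsection*{Sufficiency in Model S.}

Fix $\ell<m$, and let $\rho:=W_m'/W_\ell'$. This function is positive and continuous on $[m,\infty)$. Put $\hat k(s,y):=k(s,y)/k(s,m)$. By \eqref{K}, $\hat k(s,y)$ is non-decreasing in $s$ if $y<m$, and non-increasing in $s$ if $y>m$. For $s\ge m$ define
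\begin{gather*}
I(s,r):=\int_{[\ell,s]}\hat k(s,y)\big(W_m(\td y)-r\,W_\ell(\td y)\big),\\
j(s):=I(s,\rho(s)),\qquad n(s):=\int_{[\ell,s]}\hat k(s,y)\,W_\ell(\td y).
\end{gather*}
The functions $j$ and $n$ are continuous, and $n>0$. Subtract $\rho(s)$ times equation \eqref{volterra} for $W_\ell$ from the same equation for $W_m$. This gives $j\equiv0$ if $\sigma=0$, and
\begin{equation}\label{rho}
\tfrac12\sigma^2W_\ell'(s)\rho'(s)=k(s,m)\,j(s)\qquad\text{if }\sigma>0.
\end{equation}

Let $m\le u<v$, and consider $I(v,\rho(u))-I(u,\rho(u))$. The contribution of $[\ell,m)$ to this difference is non-positive. An atom at $m$ contributes nothing, as $\hat k(\cdot,m)=1$. Therefore
\begin{align}
j(v)-j(u)+n(v)\big(\rho(v)-\rho(u)\big)
&\le\int_m^u\big(\hat k(v,y)-\hat k(u,y)\big)\big(\rho(y)-\rho(u)\big)W_\ell'(y)\md y\nonumber\\
&\quad+\int_u^v\hat k(v,y)\big(\rho(y)-\rho(u)\big)W_\ell'(y)\md y.\label{key}
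\end{align}

Let $\sigma>0$. Then $j(m)=-\rho(m)n(m)<0$. Suppose that $j$ has a first zero $v$. By \eqref{rho}, $\rho$ decreases on $[m,v]$, so the right-hand side of \eqref{key} is non-positive. Hence, for some constant $C$,
\[
|j(u)|\le n(v)\big(\rho(u)-\rho(v)\big)\le C\int_u^v|j(y)|\md y,\qquad m\le u\le v.
\]
Gronwall's lemma gives $j(m)=0$, a contradiction. Thus $j<0$, and $\rho$ is decreasing.

Let $\sigma=0$. Suppose that there is a largest finite $u_0\ge m$ such that $\rho$ is non-increasing on $[m,u_0]$. For $t>u_0$,
\[
\omega(t):=\max\{\rho(v)-\rho(u):m\le u\le v\le t\}
\]
is positive, and it is attained at a pair with $u_0\le u<v\le t$. For this pair, \eqref{key} gives
\[
n(v)\,\omega(t)\le\omega(t)\Big\{\int_m^u\big|\hat k(v,y)-\hat k(u,y)\big|\,W_\ell'(y)\md y+\int_u^v\hat k(v,y)W_\ell'(y)\md y\Big\}.
\]
As $t\downarrow u_0$, the expression in braces tends to $0$ by uniform continuity, while $n(v)\to n(u_0)>0$. This is a contradiction, so $\rho$ is non-increasing.

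\subsubsection*{Sufficiency in Model L.}

Integrating the L\'evy--Khintchine formula by parts gives, for some constant $c_0$,
\begin{equation}\label{LK}
\psi(\beta)=c_0\beta+\frac{\sigma^2}2\beta^2+\beta\int_0^\infty\big(\one_{\{z<1\}}-e^{-\beta z}\big)\,\overline\nu(z)\md z.
\end{equation}
Define $\psi_\varepsilon$ by replacing $\overline\nu(z)$ with $\overline\nu(z+\varepsilon)$. It is the exponent of a perturbed Cram\'er--Lundberg process with premium rate $c_0+\int_0^1\overline\nu(z+\varepsilon)\md z$. If $\sigma=0$, this rate is positive for small $\varepsilon$, because $R$ is not monotone. Together with $D_t=e^{-qt}$, this process is an instance of Model S, and its kernel satisfies \eqref{K}. So (c) holds for its scale function $\Delta_\varepsilon$.

By dominated convergence, $\psi_\varepsilon\to\psi$. By the continuity theorem for Laplace transforms, $\Delta_\varepsilon\to\Delta$ pointwise on $(0,\infty)$. Concavity of $W_m$ as a function of $W_\ell$ is an inequality between the values at three points, so it passes to the limit.

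\subsubsection*{Necessity in Model S.}

Let $c\to\infty$. If $\sigma=0$, then \eqref{v0} gives $cW_\ell'(s)\to k(s,\ell)$.

Let $\sigma>0$, fix a compact interval $[\ell,a]$ and put $w:=2c\sigma^{-2}W_\ell'$. Since $\theta$ is bounded, the kernels $2c\sigma^{-2}e(s,u)$ form an approximate identity in each variable. By \eqref{v1},
\[
w(s)=\frac{2c}{\sigma^2}e(s,\ell)+\frac1c\int_\ell^s\frac{2c}{\sigma^2}e(s,u)f(u)\md u,\qquad f(u):=\int_\ell^uk(u,y)w(y)\md y.
\]
The last term in the formula for $w$ is $O(\|w\|_{L^1}/c)$, uniformly in $s$. Hence $\|w\|_{L^1}$ stays bounded, and $w(y)\md y$ converges weakly to the unit mass at $\ell$. Thus $f\to k(\cdot,\ell)$, boundedly and locally uniformly on $(\ell,a]$. It follows that $cw(s)\to k(s,\ell)$ for $s>\ell$.

In both cases $W_m'/W_\ell'\to k(\cdot,m)/k(\cdot,\ell)$ on $(m,\infty)$, and \eqref{K} follows from (c).

\subsubsection*{Necessity in Model L.}

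Let $\Delta_c$ be the scale function for the exponent $\psi(\beta)+c\beta$, and put $\chi(\beta):=(\psi(\beta)-q)/\beta$. The measure $\Delta_c(\td z)$ on $[0,\infty)$ has Laplace transform $1/(c+\chi)$. Differentiating twice and using \eqref{LK}, we find that, as $c\to\infty$,
\[
c^2\int_0^\infty e^{-\beta z}z^2\Delta_c'(z)\md z\longrightarrow-\chi''(\beta)=\int_0^\infty e^{-\beta z}z^2\big(q+\overline\nu(z)\big)\md z.
\]
By the continuity theorem, for $z,h>0$,
\[
c^2\int_0^h\Delta_c'(z+u)\md u\longrightarrow\int_0^h\big(q+\overline\nu(z+u)\big)\md u.
\]
Under (c), the left-hand side is log-convex in $z$, being a mixture of log-convex functions. Hence so is the limit. Dividing by $h$ and letting $h\downarrow0$ shows that $q+\overline\nu$ is log-convex, which is \eqref{K}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:ode}}

On $\{s>0,\ v>G(s)\}$, the infimum defining $H$ is a minimum over $[0,s]$. By Lemma \ref{lem:scale}(ii) and compactness, $H$ is finite and continuous there, and limits of minimisers are minimisers. For $a>\ell$ put
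\[
f_\ell(s;a,v):=G(\ell)+\big(v-G(\ell)\big)\frac{W_\ell(s)}{W_\ell(a)},\qquad s\ge\ell.
\]

\subsubsection*{Step 1: reduction to finite plans.}

A \emph{plan from $x$} consists of levels $x=s_0<\dots<s_n$, $n\ge0$, and amounts $\ell_0\le\dots\le\ell_{n-1}$ with $0\le\ell_j\le s_j$. It defines the record strategy that equals $\ell_j$ on $[s_j,s_{j+1})$ and $s_n$ on $[s_n,\infty)$. Let $A(s)$ be its return from the initial capital $s\in[x,s_n]$. By Lemma \ref{lem:record},
\begin{equation}\label{plan}
A(s_n)=G(s_n),\qquad A(s)=f_{\ell_j}\big(s;s_{j+1},A(s_{j+1})\big)\quad\text{on }[s_j,s_{j+1}].
\end{equation}
Since $A(s_{j+1})\ge G(\ell_j)$, the function $A$ is non-decreasing.

As $G$ is continuous and $p_L$ is monotone, the integral \eqref{layer} is the supremum of its lower Riemann--Stieltjes sums. By Theorem \ref{thm:attain}, each such sum is the return of a record strategy with finitely many steps. Paying out the whole surplus at the last step turns this strategy into a plan and does not lower its return. Hence $V(x)$ is the supremum of the returns of plans from $x$.

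It follows that $V$ is non-decreasing. By \eqref{P},
\[
G(x)\le V(x)\le G(x)+\int_x^\infty e^{-\alpha(\ell-x)}\md G(\ell),
\]
so $V$ has polynomial growth.

\subsubsection*{Step 2: $V$ is a supersolution.}

We claim that
\begin{equation}\label{supersol}
V(s)\ge f_\ell\big(s;a,V(a)\big),\qquad 0\le\ell\le s<a.
\end{equation}
Take a plan from $a$ with return $A$, and put $f:=f_\ell(\cdot\,;a,A(a))$. We show $f(s)\le V(s)$ by induction on its length $n$.

If $A(a)\le G(\ell)$, then $f(s)\le G(\ell)\le V(s)$. If $n=0$ or $\ell\le\ell_0$, then $f(s)$ is the return of a plan from $s$. In the remaining case, $\ell_0<\ell$ and $A(a)>G(\ell)$. Put $\tilde f:=f_{\ell_0}(\cdot\,;s_1,A(s_1))$. By (c), $f-\tilde f$ is a concave function of $W_{\ell_0}$ on $[\ell,\infty)$. It vanishes at $a\in(s,s_1)$, so it cannot be positive at both $s$ and $s_1$.

If $f(s)\le\tilde f(s)$, we are done, since $\tilde f(s)$ is the return of a plan from $s$. Otherwise $f(s_1)\le A(s_1)$, and
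\[
f(s)=f_\ell\big(s;s_1,f(s_1)\big)\le f_\ell\big(s;s_1,A(s_1)\big)\le V(s)
\]
by the induction hypothesis for the remaining plan from $s_1$. This proves \eqref{supersol}.

Since $V$ is non-decreasing, the case $\ell=0$ of \eqref{supersol} shows that $V$ is locally Lipschitz on $(0,\infty)$. It also shows that $V$ is continuous at $0$ if $W_0(0)>0$. Letting $a\downarrow s$ in \eqref{supersol} gives
\begin{equation}\label{dini}
\limsup_{h\downarrow0}\frac{V(s+h)-V(s)}h\le H(s,V(s)),\qquad s>0.
\end{equation}

\subsubsection*{Step 3: $V$ solves \eqref{ode}.}

Let $s>0$ and $V(s)>G(s)$. Take $h>0$ and $v$ with $G(s+h)<v<V(s)$, and a plan from $s$ with $A(s)\ge v$. Then $G(s_n)=A(s_n)\ge v$, so $s_n>s+h$. By \eqref{plan},
\[
A'(u)=\lambda(u,\ell_j)\big(A(u)-G(\ell_j)\big)\ge H(u,v)\qquad\text{on }(s_j,s_{j+1}).
\]
Hence $V(s+h)\ge A(s+h)\ge v+\int_s^{s+h}H(u,v)\md u$. Let $v\uparrow V(s)$ and then $h\downarrow0$. Together with \eqref{dini}, this shows that the right derivative of $V$ equals the continuous function $H(\cdot,V)$ on $\{V>G\}$. So $V$ is continuously differentiable there, and \eqref{ode} holds.

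\subsubsection*{Step 4: the minimiser is monotone.}

Let $F$ be any locally Lipschitz solution of \eqref{ode} of polynomial growth. Define $\xi$ from $F$ as $\xi^*$ was defined from $V$. By \eqref{ode}, each function
\[
K_\ell:=\frac{F-G(\ell)}{W_\ell}
\]
is non-negative and non-increasing on $(\ell,\infty)$. Backward induction in \eqref{plan} then gives $F\ge A$ for every plan. So $F\ge V$ on $(0,\infty)$.

Let $0<s<u$ and $m:=\xi(s)$. We show that $\xi(u)\ge m$. We may assume $F(u)>G(u)$. Fix $\ell<m$ and write $W_m=\varphi\circ W_\ell$. For $t>m$ put $w=W_\ell(t)$ and
\begin{align*}
\delta(t)&:=\frac{\lambda(t,m)\big(F(t)-G(m)\big)-\lambda(t,\ell)\big(F(t)-G(\ell)\big)}{\lambda(t,\ell)}\\
&\phantom{:}=K_m(t)\big(w\varphi'(w)-\varphi(w)\big)-\big(G(m)-G(\ell)\big).
\end{align*}
It is enough to prove $\delta(u)\le0$, because then no $\ell<m$ is better than $m$ at the level $u$.

The factor $w\varphi'(w)-\varphi(w)$ is non-negative since $\lambda(t,m)\ge\lambda(t,\ell)$. It is non-increasing since $\varphi$ is concave. Hence $\delta$ is non-increasing. If $F(s)>G(s)$, then $m$ is a minimiser at $s$. By continuity, $\delta(s+)\le0$, and we are done.

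If $F(s)=G(s)$, then $m=s$. Put $w_0:=W_\ell(m)$. Concavity and $\varphi(w_0)\ge0$ give $(w-w_0)\varphi'(w)\le\varphi(w)$, so that
\[
w\varphi'(w)-\varphi(w)\le\frac{w_0\,\varphi(w)}{w-w_0}.
\]
Moreover,
\[
K_m(t)\varphi(w)=F(t)-F(m)\le K_\ell(m)(w-w_0),\qquad K_\ell(m)\,w_0=G(m)-G(\ell).
\]
Together these yield $\delta(t)\le0$ for all $t>m$.

Thus $\xi$ is non-decreasing. Where $\xi(s)=s$, right-continuity follows from $s\le\xi(u)\le u$. Elsewhere, $\xi(s+)$ is a minimiser at $s$, so $\xi(s+)\le\xi(s)$.

\subsubsection*{Step 5: verification.}

Let $x>0$. We show that $J_G(x,\xi)\ge F(x)$. If $F(x)=G(x)$, then $\xi(x)=x$ and this is clear. Otherwise put $s_*:=\inf\{s>x:F(s)=G(s)\}$. Almost everywhere on $(x,s_*)$,
\[
F'(s)=\lambda(s,\xi(s))\big(F(s)-G(\xi(s))\big).
\]
In particular, $\lambda(s,\xi(s))$ is locally integrable on $[x,s_*)$, and $P_\xi'(s)=-\lambda(s,\xi(s))P_\xi(s)$ almost everywhere there. Integration by parts gives, for $x<a<s_*$,
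\[
F(x)=\int_{[x,a]}P_\xi(s)\md G(\xi(s))+P_\xi(a)\big(F(a)-G(\xi(a))\big).
\]
Let $a\uparrow s_*$. If $s_*=\infty$, the last term tends to $0$ by \eqref{P} and polynomial growth. If $s_*<\infty$, it tends to $P_\xi(s_*)\big(G(s_*)-G(\xi(s_*-))\big)$. Since $\xi(s_*)=s_*$, this is the value of the payment made at the level $s_*$. In both cases Lemma \ref{lem:record} yields
\[
F(x)\le J_G(x,\xi)\le V(x)\le F(x).
\]
This proves uniqueness, and optimality for $x>0$.

Finally, let $x=0$. If $V(0)=0$, there is nothing to prove. If $V(0)>0$, then $W_0(0)>0$ by \eqref{plan}. By Step 2, the monotone function $V$ is then continuous at $0$, and hence absolutely continuous on compact subsets of $[0,\infty)$. The same computation applies with $F=V$.\hfill$\square$

\section*{Conclusions}

For the two classes of exchange rates considered here, the robust form of the barrier principle is that dividends should wait until past losses have been recovered. Condition \eqref{K} is necessary and sufficient for this principle to hold for all premium rates and all conversion functions. When it holds, the two-dimensional problem with jumps reduces, for continuous conversion functions of polynomial growth, to the first-order equation \eqref{ode}.

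Some questions are not settled by our proofs. The necessity in Theorem \ref{thm:dom} is shown with a step function $G$, and a weaker condition might suffice for concave $G$ alone. A penalty at ruin would require control of the deficit in addition to the profile. Lastly, when the drift of the exchange rate depends on a second factor, the scalar identity \eqref{exit}, on which all our arguments rest, is no longer available.

\end{document}
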